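# The Cost of Early Discoveries in Online Support Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Orthogonal Matching Pursuit (OOMP) selects the features of a sparse linear model from a stream and pays for each entry it reads. With high probability, it can be interrupted at any time without having selected an irrelevant feature. We determine how quickly any procedure with this guarantee can progress. Suppose that $s$ of the $d$ coefficients have magnitude at least about $s^{-1/2}$, the others are zero, and $d$ is large. Then the optimal number of entries read before the $k$-th selection is $d\sqrt{ks}$, up to logarithmic factors and a factor $k^{o(1)}$. The bound for OOMP is $ds$ for the first selection alone, whereas $dk$ entries suffice for a design known to be orthogonal. Our lower bound holds under arbitrarily weak correlations. Our upper bound uses only the assumptions of OOMP.

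## 1 Introduction

When features are numerous and costly to read, a selection procedure may be stopped long before it has found all the relevant ones. What matters then is how many features it has selected, and whether they can be trusted.

Consider the model $y=\langle x,\beta^*\rangle+\epsilon$, where $\beta^*\in\mathbb R^d$ has support $S^*$ of size $s$ and the covariance of $x$ is unknown. Saad, Blanchard and Arlot (2020) introduced OOMP for the setting where the learner chooses which entries of each fresh data point to read. Under irrepresentability and restricted isometry conditions, its selected set stays inside $S^*$ at all times, with high probability. OOMP certifies a feature by comparing its score with upper confidence bounds on all the other scores. For coefficients of order $b$, their Corollary 5.3 bounds the cost of each selection step, including the first, by $\tilde O(d/b^2)$ in large dimension.

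The bounds of Steinhardt et al. (2014) for streaming regression, and of Murata and Suzuki (2018) for partially observed features, are also of order at least $d/b^2$ when used for support recovery. Zhu and Wu (2021) study early selection without false discoveries, but from fully observed data. Closest to our question, Katz-Samuels and Jamieson (2020) show that finding $k$ of $s$ good bandit arms among $d$, with gap $b$, costs about $dk/(sb^2)$. This rate carries over to a design known to be orthogonal, where it suffices to test a random subset of the features. With unknown correlations, a feature may owe its score entirely to features that have not been found. We show that ruling this out costs about $d\sqrt k/b$.

### 1.1 Main contributions

- We prove that every procedure with the anytime guarantee of OOMP, at confidence level $\delta\le k/(200s)$, needs about
$$d\Big(\frac{k}{sb^2}+\frac{\sqrt k}{b}\Big)\tag{1}$$
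entries to select $k$ features, in the worst case over coefficients of magnitude at least $b$ (Theorem 5.1). The second term is new and holds up to a factor $k^{o(1)}$.
- We give a one-pass procedure that attains (1) in large dimension, for all $k$ at once, without knowing $s$ or $b$ (Theorem 5.2).
- For $b\approx s^{-1/2}$, the first selection therefore costs $\tilde\Theta(d\sqrt s)$. The number of selections then grows essentially as the square of the budget.

**Organization.** Section 2 describes an oracle iteration. Section 3 turns it into an online procedure, and Section 4 instantiates its score estimates. Section 5 states the results. Proofs are in the appendix.

### 1.2 Notations used

We write $\Sigma=\mathbb E[xx^t]$, and $\Sigma_F$, $\Sigma_{F,i}$ for its submatrices. Vectors indexed by $F\subseteq[d]$ are extended by zero. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. The ordered magnitudes of $\beta^*$ are $\beta_{(1)}\ge\beta_{(2)}\ge\cdots$. The *scores* at $v\in\mathbb R^d$ are
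$$Z(v)=\mathbb E[x(y-\langle x,v\rangle)]=\Sigma(\beta^*-v).$$
The letter $\kappa$ denotes a constant that depends only on the parameters $\mu,\rho,L$ below and may change between occurrences. Indexed constants $\kappa_0,\kappa_1,\dots$ are fixed.

## 2 Least angle steps and oracle version

Fix $\mu\in(0,1)$, $0<\rho<1<L$, $M\ge1$ and $s<d$. Let $\mathcal P$ be the class of distributions satisfying the following assumptions, which are those of Saad et al.

**Assumption 1.** $\mathbb E[x]=0$, $\mathbb E[\epsilon\mid x]=0$ and $|S^*|\le s$.

**Assumption 2 (irrepresentability).** $\|\Sigma_F^{-1}\Sigma_{F,i}\|_1\le\mu$ whenever $|F|=s$ and $i\notin F$.

**Assumption 3 (restricted isometry).** The eigenvalues of $\Sigma_F$ lie in $[\rho,L]$ whenever $|F|=s$.

**Assumption 4.** $|y|<1$ and $\|x\|_\infty<M$ almost surely.

They imply $\|\beta^*\|_2\le\rho^{-1/2}$. Put $A=L/(1-\mu)$, $\eta=(1-\mu)/20$ and $q=1-\eta+\eta^2$.

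**Lemma 2.1.** *Let $|F|,|F'|\le s$, let $\Theta=\Sigma_F^{-1}$, and let $w$ be supported on $F$.*

1. *For $i\notin F$, $|(\Sigma w)_i|\le\mu\|(\Sigma w)_F\|_\infty$.*
2. *For all $i$, $\sum_{j\in F}|\Sigma_{ij}|\le A$. Hence $\|\Sigma w\|_\infty\le A\|w\|_\infty$ and $\|(\Sigma w)_{F'}\|_2\le A\|w\|_2$.*
3. *We have $1/L\le\Theta_{jj}\le1/\rho$ and $\sum_{i\ne j}|\Theta_{ji}|\le\mu\Theta_{jj}$. Hence $\|\Theta\|_\infty\le2/\rho$.*

Call a pair $(v,\lambda)$ *admissible* if $\operatorname{supp}(v)\subseteq S^*$, $\|Z(v)\|_\infty\le\lambda$, and
$$\operatorname{sign}(v_j)Z_j(v)\ge(1-6\eta)\lambda\quad\text{whenever }v_j\ne0 .$$
Given an estimate $\hat z$ of $Z(v)$, define
$$V=\{j:|\hat z_j|\ge(1-11\eta)\lambda\},\quad G=\{j:|\hat z_j|\ge(1-3\eta)\lambda\},\quad \sigma=\operatorname{sign}(\hat z_G).\tag{2}$$
The oracle iteration selects $V$ and moves the coefficients in $G$.

**Lemma 2.2.** *Let $(v,\lambda)$ be admissible and $\|\hat z-Z(v)\|_\infty\le\eta\lambda$. Then $\operatorname{supp}(v)\cup G\subseteq V\subseteq S^*$. Suppose also that $\Delta$ is supported on $G$ and*
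$$\|\Delta-\Sigma_G^{-1}\sigma\|_\infty\le\eta/A.\tag{3}$$
*Then $(v+\eta\lambda\Delta,\,q\lambda)$ is admissible, $\|\Delta\|_\infty\le3/\rho$, and $v_j\Delta_j\ge0$ for all $j$.*

A bounded number of approximate products with $\Sigma$ yields such a $\Delta$.

**Lemma 2.3.** *There are $h>0$, an integer $N$ and $\nu_0\in(0,1]$, depending only on $\mu,\rho,L$, with the following property. Let $|G|\le s$, $w^0=0$ and*
$$w^{n+1}=w^n+h(\sigma-g^n_G),\qquad\text{where }\|(g^n-\Sigma w^n)_G\|_\infty\le\nu_0\|w^n\|_\infty.\tag{4}$$
*Then $\Delta=w^N$ satisfies (3).*

**Remarks.**

- Lemma 2.1(1) is the argument of Tropp (2004), also used in Lemma 2.1 of Saad et al.
- The direction $\Sigma_G^{-1}\sigma$ is that of least angle regression (Efron et al., 2004). Duan et al. (2012) related its signs to the diagonal dominance of $\Sigma_G^{-1}$.

## 3 Local Pursuit

### 3.1 Settings

A call to **query-new**$(F)$, with $F\subseteq[d+1]$, reveals the coordinates $F$ of a fresh copy of $(x,y)$ and costs $|F|$. A procedure makes such calls adaptively and from time to time irrevocably selects features. It is *$\delta$-safe* if, under every distribution in $\mathcal P$, it selects only elements of $S^*$ with probability at least $1-\delta$. Let $C_k\in[0,\infty]$ be the cost incurred before $k$ distinct features have been selected.

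### 3.2 Algorithm

We first follow the oracle iteration explicitly. When estimating all scores becomes too expensive, we continue it implicitly. The iterates are then still defined on all of $[d]$, but we evaluate only a few of their coordinates.

The global inputs are $\mu,\rho,L,M,\delta$ and a bound $\bar b\in[\beta_{(1)},\rho^{-1/2}]$. The choice $\bar b=\rho^{-1/2}$ is always valid.

**Pursuit$(k,m,b)$**, for $k\le m\le2d$ and $b\le1$. Set
$$\ell=\Big\lceil\kappa_0\log\frac{2d}{\delta b}\Big\rceil,\qquad B=\frac{10k\ell}{mb^2},\qquad K=\lceil\kappa_2k\ell\rceil,\qquad\lambda_t=q^tA\bar b,$$
with $\kappa_0,\kappa_2$ large. Let $T$ be the first $t$ with $\lambda_t<b$, so that $T\le\ell$. Let $t_0$ be the first $t$ with $B\lambda_t^2\le1$, or $T$ if this is smaller. Start from $v_0=0$. At stage $t$, an estimate $\hat z_t$ defines $V_t,G_t,\sigma_t$ by (2). Then (4) defines $\Delta_t$, and $v_{t+1}=v_t+\eta\lambda_t\Delta_t$.

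*Explicit stages, $t<t_0$:*

1. Obtain $\hat z_t$ by estimating every coordinate of $Z(v_t)$ within $\eta\lambda_t$.
2. Select $V_t$. Halt if $|V_t|\ge k$.
3. Estimate each entry of $\Sigma_{G_t}$ within $\nu_0/k$, and use this matrix for the products in (4).

*Implicit stages, $t_0\le t<T$.* Write $z^0=Z(v_{t_0})$ and start with an empty *pool* of features.

4. Draw a set $\mathcal R_t$ that contains each feature independently with probability $B\lambda_t^2$. For $j\in\mathcal R_t$, estimate $z^0_j$ within $\eta\lambda_t$. Add $j$ to the pool if the estimate has magnitude at least $(1-8\eta)\lambda_t$.
5. Evaluate $\hat z_t$, defined in Section 4, on the pool, or on $K$ of its elements if it is larger. Select the evaluated features that lie in $V_t$.
6. Halt if there are at least $k$ of these, or if the pool has more than $K$ elements.

To *estimate within $a$* means to average over enough fresh data points that a larger error has probability at most $e^{-\ell}$. Appendix C gives the sample sizes.

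**Local Pursuit** interleaves independent runs of Pursuit$(k,m,2^{-i})$, for all powers of two $k\le m\le2d$ and all $i\ge1$. It always serves a run that minimizes $i^2$ times its cost, counting its pending query. It selects whatever any run selects.

## 4 Instantiation of the score estimates

Put
$$\kappa_1=4+\Big(\frac{A}{\rho\eta}\Big)^2,\qquad\nu_1=\frac{\rho\nu_0}{36A\ell},\qquad\tau=\frac{\nu_1^2}{\kappa_1m}.$$

**Tables.** For all $i,j\in[d]$, let $\hat\Sigma_{ij}$ estimate $\Sigma_{ij}$ within $\tau/4$, and let $\tilde z_j$ estimate $z^0_j$ within $\eta b/2$. Each table entry has its own data points, which are queried only when the entry is first needed. In the analysis we may therefore regard both tables as drawn in full at stage $t_0$.

**Product procedure.** For $\nu\in(0,1]$, draw independent thresholds $c_1,\dots,c_d$ with distribution function
$$p(c)=\min\{1,\;c/\nu^2,\;c^2/\tau\}\,\mathbf 1\{c\ge\tau\}.$$
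Consider the vector with coordinates
$$\sum_{j:\;c_j\le|\hat\Sigma_{ij}|}\frac{\hat\Sigma_{ij}\,w_j}{p(|\hat\Sigma_{ij}|)},\qquad i\in[d].\tag{5}$$
Let $\mathrm{Mult}_\nu(w)$ be the coordinatewise median of $8\ell+1$ copies of (5). Every copy in every call has its own thresholds.

**Proposition 4.1.** *Fix a table $\hat\Sigma$ with errors at most $\tau/4$, and a vector $w$ with $|\operatorname{supp}(w)|\le\min\{s,\nu^2/\tau\}$. For each $i$, with probability at least $1-e^{-\ell}$,*
$$|\mathrm{Mult}_\nu(w)_i-(\Sigma w)_i|\le6A\nu\|w\|_\infty .$$

In the implicit stages, the products in (4) are $g^n=\mathrm{Mult}_{\nu_1}(w^n)$, and
$$\hat z_t=\tilde z-\eta\sum_{r=t_0}^{t-1}\lambda_r\,\mathrm{Mult}_{\nu_1\lambda_t/\lambda_r}(\Delta_r).\tag{6}$$

**Local evaluation.** To evaluate $\hat z_t$ on a given set, we go through the calls to Mult in reverse order. On reaching a call, we know the set $I$ of its coordinates that are needed. For each of its copies we perform a *scan*:

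- Put $n_j=\lceil\kappa M^4\ell/c_j^2\rceil$. For $n=1,\dots,\max_jn_j$, query $I\cup\{j:n_j\ge n\}$. This estimates $\Sigma_{ij}$ within $c_j/4$ for all $i\in I$ and $j\in[d]$.
- Look up $\hat\Sigma_{ij}$ whenever this estimate has magnitude at least $c_j/2$.

If all estimates are accurate, the scan finds every term of (5), and it looks up only pairs with $|\Sigma_{ij}|\ge c_j/4$. This determines the coordinates needed from earlier calls. A forward pass then computes the values.

**Remark.** Formula (5) is entrywise matrix sampling (Achlioptas and McSherry, 2007). Reading each coordinate to a random accuracy is precision sampling (Andoni et al., 2011). Evaluating an iteration backwards from the desired output is standard in local algorithms (Parnas and Ron, 2007).

## 5 Theoretical Guarantees and Complexity Analysis

**Theorem 5.1 (lower bound).** *There is a constant $\kappa$ for which the following holds. Let $1\le k\le s\le d/200$, $\delta\le k/(200s)$, $b\in(0,1)$ and $\ell=\log(d/b)$. Suppose $sb^2\le1/(\kappa\ell)$ and $M\ge\kappa\sqrt\ell$. For every $\delta$-safe procedure there is a distribution in $\mathcal P$ with exactly $s$ nonzero coefficients, all in $[b,\,b\,e^{\kappa\sqrt{\log2k}}]$, under which*
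$$C_k\ge\frac{d}{\kappa\ell^3}\Big(\frac k{sb^2}+e^{-\kappa\sqrt{\log2k}}\,\frac{\sqrt k}b\Big)$$
*with probability at least $3/4$.*

The hard distribution contains a short chain of blocks of $m\approx\sqrt k/b$ relevant features. Consecutive blocks are weakly correlated, and only the first is correlated with $y$. With a budget $dB$, where $B\ll m$, a procedure locates far fewer than $k$ features of the first block. The number it locates then shrinks by a factor of about $B/m$ from each block to the next, so it misses the last block entirely. Any other feature could owe its whole score to that block, and so cannot be selected safely.

**Theorem 5.2 (upper bound).** *Under Assumptions 1–4, with probability at least $1-\delta$, Local Pursuit selects only elements of $S^*$ and satisfies, for all $1\le k\le m\le|S^*|$,*
$$C_k\le\kappa M^4\ell_m^{\kappa}\,(d+kmD_m)\Big(m+\frac{k}{m\beta_{(m)}^2}\Big).$$
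*Here $\ell_m=\log(9+d/(\delta\beta_{(m)}))$, $D_m=\ell_m^{\kappa\log(2R_m)}$ and $R_m=\min\{m,\bar b/\beta_{(m)}\}$.*

**Corollary 5.3.** *Suppose $\beta_{(s)}\ge b$, and put $\ell=\log(9+d/(\delta b))$. If $d\ge(2s)^{\kappa\log\ell}$, then with probability at least $1-\delta$, for all $k\le s$,*
$$C_k\le\kappa M^4\ell^\kappa\,d\Big(\frac k{sb^2}+\frac{\sqrt k}b\Big).$$

The corollary follows by taking $m=\min\{s,\max\{k,\lceil\sqrt k/b\rceil\}\}$ and using $\rho sb^2\le1$.

For $b\approx s^{-1/2}$ and large $d$, the bounds compare as follows, up to logarithms.

| | First selection | $k$ selections |
|---|---|---|
| Bound for OOMP | $ds$ | $dsk$ |
| Local Pursuit | $d\sqrt s$ | $d\sqrt{ks}$ |
| Lower bound, any $\mu>0$ | $d\sqrt s$ | $d\sqrt{ks}\cdot k^{-o(1)}$ |
| Design known to be orthogonal | $d$ | $dk$ |

Saad et al. illustrate OOMP on the decaying coefficients $\beta_i=s^{-1/2}(1-(i-1)/s)^\gamma$. For fixed $\gamma$, large $d$ and $k\le s/2$, Theorem 5.2 with $m=\lceil\sqrt{ks/2}\rceil$ again gives $\tilde O(d\sqrt{ks})$.

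**Remarks.**

- *Dimension.* The condition in Corollary 5.3 is slightly superpolynomial in $s$. Suppose instead that the range of coefficients in Theorem 5.1 is known, and that $d$, $1/b$ and $1/\delta$ are polynomial in $s$. Then $D_m=s^{o(1)}$, so the regime $d>s^3$ of Saad et al. is covered. The lower bound still applies, because the alternatives in its proof have their nonzero coefficients in the same range.
- *Known sparsity.* These alternatives have $s-1$ relevant features. Giving one further feature an arbitrarily small coefficient shows that Theorem 5.1 also holds when $|S^*|=s$ is known.
- *Running time.* The lower bound applies to running time, but Theorem 5.2 counts entries only. The run analysed in Proposition C.1 uses at most $k\ell^\kappa D$ operations per entry, since each entry in a scan is multiplied by at most $KD$ others. For $k=1$, with $s$ known and coefficients in a known range of bounded ratio, its running time is therefore also optimal up to logarithms.
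- *What remains open.* We do not determine the optimal running time for general $k$, the factor $e^{\kappa\sqrt{\log 2k}}$, or the optimal cost for $\delta\gg k/s$.

## A Proofs of Lemmas 2.1–2.3

### A.1 Proof of Lemma 2.1

We first show that Assumption 2 passes from sets of size $n+1\le s$ to sets $F$ of size $n$. For $i\notin F$, let $w^i$ be the regression coefficients of $x_i$ on $x_F$. Choose $i$ to maximize $\theta=\|w^i\|_1$, and take $j\notin F\cup\{i\}$. If $(u,c)$ are the coefficients of $x_i$ on $(x_F,x_j)$, then $w^i=u+cw^j$ and $\|u\|_1+|c|\le\mu$. Thus $\theta\le\mu-|c|+|c|\theta$, which gives $\theta\le\mu$.

Part 1 now follows from $(\Sigma w)_i=(\Sigma_F^{-1}\Sigma_{F,i})^t(\Sigma w)_F$.

For part 2, let $A'=\max_{|F|\le s}\|\Sigma_F\|_\infty$. For $i\notin F$, the symmetry of $\Sigma_F$ gives $\|\Sigma_{F,i}\|_1\le\mu A'$. Applying this to $F\setminus\{i\}$ for $i\in F$ gives $A'\le L+\mu A'$, so $A'\le A$. The Euclidean bound follows because all absolute row and column sums of $\Sigma_{F',F}$ are at most $A$.

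Part 3 follows from Assumption 3 and the fact that the numbers $-\Theta_{ji}/\Theta_{jj}$ are the regression coefficients of $x_j$ on $x_{F\setminus\{j\}}$. ∎

### A.2 Proof of Lemma 2.2

Write $z=Z(v)$. On $\operatorname{supp}(v)$ we have $|\hat z_j|\ge(1-7\eta)\lambda$, so $\operatorname{supp}(v)\subseteq V$. On $V$ we have $|z_j|\ge(1-12\eta)\lambda>\mu\lambda$, so $V\subseteq S^*$ by Lemma 2.1(1).

Lemma 2.1(3) gives $1/A\le\sigma_j(\Sigma_G^{-1}\sigma)_j\le2/\rho$ on $G$, and hence $0<\sigma_j\Delta_j\le3/\rho$. Moreover $\sigma_j$ is the sign of $z_j$, and thus of $v_j$ if $v_j\ne0$. So $v_j\Delta_j\ge0$.

By (3) and Lemma 2.1, $\sigma_j(\Sigma\Delta)_j\in[1-\eta,1+\eta]$ on $G$, and $|(\Sigma\Delta)_j|\le\mu+\eta$ outside $G$. The new scores $z'=z-\eta\lambda\Sigma\Delta$ therefore satisfy:

- On $G$, $\sigma_jz_j\in[(1-4\eta)\lambda,\lambda]$, so $\sigma_jz'_j\in[(1-6\eta)\lambda,q\lambda]$.
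- Outside $G$, $|z_j|\le(1-2\eta)\lambda$, so $|z_j'|\le(1-\eta)\lambda\le q\lambda$.
- On $\operatorname{supp}(v)\setminus G$, $\operatorname{sign}(v_j)z_j'\ge(1-6\eta)\lambda-\eta(\mu+\eta)\lambda\ge(1-6\eta)q\lambda$, since $\mu+\eta\le(1-6\eta)(1-\eta)$. ∎

### A.3 Proof of Lemma 2.3

Put $\omega=\rho/(2A)$ and $h=\omega^2/(2\rho)$. By Lemma 2.1(3), the matrix $Q=I-\rho\Sigma_G^{-1}$ has $\|Q\|_\infty\le1-2\omega$. Also
$$I-h\Sigma_G=f(Q),\qquad f(\xi)=1-\frac{\omega^2}{2(1-\xi)}.$$
On the circle $|\xi|=1-\omega$, the number $1/(1-\xi)$ has real part at least $1/2$ and modulus at most $1/\omega$. Hence $|f|^2\le1-\omega^2/4$ there. Cauchy's estimates for the Taylor coefficients of $f^N$ give
$$\|(I-h\Sigma_G)^N\|_\infty\le(1-\omega^2/4)^{N/2}\sum_{n\ge0}\Big(\frac{1-2\omega}{1-\omega}\Big)^n\le\frac{(1-\omega^2/4)^{N/2}}{\omega}.$$

With exact products, $\Sigma_G^{-1}\sigma-w^N=(I-h\Sigma_G)^N\Sigma_G^{-1}\sigma$. Choose $N$ so that this has sup norm at most $\eta/(2A)$. Since $N$ is now fixed and $\|\Sigma_G\|_\infty\le A$, the inexact products change $w^N$ by at most $\kappa\nu_0$. Choose $\nu_0$ so that $\kappa\nu_0\le\eta/(2A)$. ∎

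## B Proof of Proposition 4.1

The expectation of (5) is $\sum_j\hat\Sigma_{ij}w_j\mathbf 1\{|\hat\Sigma_{ij}|\ge\tau\}$. It differs from $(\Sigma w)_i$ by at most $2\tau\|w\|_1\le2\nu^2\|w\|_\infty$.

For $c\ge\tau$ we have $1/p(c)-1\le\nu^2/c+\tau/c^2$. Also, $|\hat\Sigma_{ij}|\ge\tau$ implies $|\hat\Sigma_{ij}|\le2|\Sigma_{ij}|$. So the variance of (5) is at most
$$\sum_j(2\nu^2|\Sigma_{ij}|+\tau)w_j^2\le3A\nu^2\|w\|_\infty^2 .$$
By Chebyshev's inequality, one copy has error at most $6A\nu\|w\|_\infty$ with probability at least $3/4$. Hoeffding's inequality gives the claim for the median. ∎

## C Proof of Theorem 5.2

**Proposition C.1.** *Let $n^*=\#\{j:|\beta^*_j|\ge4b/\rho\}$, and let $\kappa_3$ be large enough. With probability at least $1-\delta b/(4d^2)$, Pursuit$(k,m,b)$ has the following properties.*

1. *It selects only elements of $S^*$.*
2. *Suppose $n^*\ge1$, and either $m=k$ or $10k\le m\le\min\{n^*,s/(\kappa_3\ell^2)\}$. Then it selects at least $\min\{k,n^*\}$ features, at a cost of at most $\kappa M^4\ell^\kappa(d+kmD)\Psi$, where*
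$$\Psi=m+\frac{k}{mb^2},\qquad D=\ell^{\kappa\log(2\min\{m,\bar b/b\})}.$$

We use two Chernoff bounds for a sum $X$ of independent variables in $[0,c]$:
$$\mathbb P(X>2\mathbb EX+c\ell)\le e^{-\ell},\qquad\mathbb P(X<\mathbb EX/2)\le e^{-\mathbb EX/(8c)}.\tag{7}$$
The proof invokes at most $\kappa d^2\ell^4$ events. Each concerns the accuracy of one estimate, one coordinate in Proposition 4.1, or one application of (7). For each, the probability that its hypotheses hold and its conclusion fails is at most $e^{-\ell}$. For Mult, this uses that the thresholds of a call are independent of its input and of the tables. For large $\kappa_0$ the total failure probability is at most $\delta b/(4d^2)$. We assume from now on that no event fails.

### C.1 Explicit stages

The pair $(0,\lambda_0)$ is admissible. By Lemmas 2.2 and 2.3, as long as the run continues, $(v_t,\lambda_t)$ is admissible and $V_t\subseteq S^*$. Moreover $\operatorname{supp}(v_{t+1})\subseteq V_t$ has fewer than $k$ elements.

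An admissible $v$ has $v^tZ(v)\ge0$, so
$$\mathbb E(y-\langle x,v\rangle)^2+v^t\Sigma v\le\mathbb Ey^2\le1 .$$
If $|\operatorname{supp}(v)|<k$, the variable $x_j(y-\langle x,v\rangle)$ therefore has variance at most $M^2$ and magnitude at most $\kappa M^2\sqrt k$. By Bernstein's inequality, $\kappa M^2\ell(a^{-2}+k)$ data points estimate its mean within $a$. By Hoeffding's inequality, $\lceil\kappa M^4\ell a^{-2}\rceil$ data points suffice for an entry of $\Sigma$.

### C.2 Safety of the implicit stages

The tables and thresholds define all the iterates, independently of the sets $\mathcal R_t$. Since the scans are accurate, local evaluation returns their exact coordinates. Put
$$u_t=v_t-v_{t_0},\qquad E_t=\{j:|z_j^0|\ge(1-7\eta)\lambda_t\},\qquad e_t^2=\sum_{j\in V_t\cap E_t}(z^0_j)^2 .$$
Note that $Z(v_t)=z^0-\Sigma u_t$. We prove by induction on $t\in[t_0,T]$ that, if the run has not halted before $t$, then:

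- **(a)** $(v_t,\lambda_t)$ is admissible, and each nonzero coordinate of $u_t$ has the sign of the same coordinate of $v_t$.
- **(b)** For $t_0\le r<t$: $G_r\subseteq S^*$, $|G_r|\le\kappa_1mb^2/\lambda_r^2$ and $\|\Delta_r\|_\infty\le3/\rho$.
- **(c)** $\|u_t\|_2^2\le mb^2/\rho^2$.

These hold at $t_0$. Assume them at some $t<T$.

*The scores are accurate.* By (b) and $\lambda_t\ge b$, we have $|G_r|\le(\nu_1\lambda_t/\lambda_r)^2/\tau$. So Proposition 4.1 applies to each term of (6), and
$$\|\hat z_t-Z(v_t)\|_\infty\le\frac{\eta b}2+\ell\cdot\frac{18A\eta\nu_1\lambda_t}{\rho}\le\eta\lambda_t .$$
Lemma 2.2 gives $V_t\subseteq S^*$, so stage $t$ selects only relevant features.

*If the run continues, then $e_t^2\le mb^2$.* For $j\in E_t$, let $r\ge t_0$ be the first stage with $j\in E_r$. Then $|z^0_j|\le\lambda_r$, by admissibility if $r=t_0$ and by minimality otherwise. Thus $j\in\mathcal R_r$ with probability at least $B(z_j^0)^2$, and in that case $j$ joins the pool. These events are independent over $j$, and independent of $V_t$. If $e_t^2>mb^2$, the expected number that occur in $V_t\cap E_t$ exceeds $10k\ell$. By (7), the pool then contains $k$ elements of $V_t$, and the run halts.

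Suppose now that the run continues.

*The set $G_t$ is small.* On $G_t\cap E_t$ we have $|z^0_j|\ge\lambda_t/2$. On $G_t\setminus E_t$ we have $|(\Sigma u_t)_j|\ge\eta\lambda_t$. By Lemma 2.1(2) and (c),
$$|G_t|\lambda_t^2\le4e_t^2+(A/\eta)^2\|u_t\|_2^2\le\kappa_1mb^2 .$$
In particular $|G_t|\le\nu_1^2/\tau$. Since $6A\nu_1\le\nu_0$, Proposition 4.1 and Lemma 2.3 show that $\Delta_t$ satisfies (3). Lemma 2.2 now gives (a) and (b) at $t+1$.

*The displacement is small.* The vector $u=u_{t+1}$ is supported on $V_t$. Using (a) and $(1-6\eta)q\ge1-7\eta$,
$$\rho\|u\|_2^2\le u^t\big(z^0-Z(v_{t+1})\big)\le\sum_j|u_j|\big(|z_j^0|-(1-7\eta)\lambda_t\big)\le\|u\|_2\,e_t .$$
This gives (c) at $t+1$, and proves part 1 of the proposition.

### C.3 Number of selections

Suppose first that the run completes all stages without halting. By Lemma 2.1(3), $\|\beta^*-v_T\|_\infty\le2b/\rho$. So at least $n^*$ coordinates of $v_T$ have magnitude at least $2b/\rho$.

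If $m=k$, then $Bb^2>1$, all stages are explicit, and these features have been selected. If $10k\le m\le n^*$, at least $0.9m$ of them lie outside $\operatorname{supp}(v_{t_0})$. This gives $\|u_T\|_2^2\ge3.6\,mb^2/\rho^2$, contradicting (c).

It remains to consider a halt at stage $t$ caused by a pool of more than $K$ elements. The pool elements outside $V_t$ belong to
$$W=\{j\notin V_t:|z^0_j|\ge(1-9\eta)\lambda_t\}.$$
On $W$ we have $|Z_j(v_t)|\le(1-10\eta)\lambda_t$, and hence $|(\Sigma u_t)_j|\ge\eta|z^0_j|$. By Lemma 2.1(2) and (c), every $F\subseteq W$ with $|F|\le s$ satisfies $\sum_{j\in F}(z_j^0)^2\le\kappa_1mb^2$. Each term is at least $b^2/4$, so $|F|\le4\kappa_1m<s$. Thus $|W|<s$, and the bound applies to $F=W$.

A feature $j$ can join the pool only by lying in some $\mathcal R_r$ with $(1-9\eta)\lambda_r\le|z^0_j|$. Summing a geometric series, this has probability at most $\kappa B(z_j^0)^2$. The sum of these probabilities over $W$ is at most $\kappa k\ell$. By (7), for large $\kappa_2$, at most $K-k$ pool elements lie outside $V_t$. So at least $k$ features are selected.

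### C.4 Cost

In this subsection, $\lesssim$ hides factors $\kappa M^4\ell^\kappa$. We have $B\le10\ell\Psi$, $k/b^2\le m\Psi$ and $k\le m\le\Psi$.

An explicit stage has $\lambda_t^{-2}<B$, so it costs $\lesssim d(B+k)+k^3\lesssim(d+km)\Psi$. By (7), step 4 costs
$$\lesssim(dB\lambda_t^2+k)(\lambda_t^{-2}+k)\lesssim(d+m)\Psi .$$
One table entry costs $\lesssim m^2+k(b^{-2}+k)\lesssim m\Psi$.

For a scan, we have $c_j^{-2}\le\tau^{-2}$ and
$$\mathbb E[c_j^{-2}]\le\int_0^{\tau^{-2}}\min\{1,1/(\tau a)\}\,da=\tau^{-1}\big(1+\log(1/\tau)\big).$$
By (7), a scan with a nonempty row set $I$ costs $\lesssim dm+|I|m^2$.

We next bound the number of coordinates and table entries needed. Implicit stages occur only in the case $m\le s/(\kappa_3\ell^2)$, where $s\tau/4>A$. By Lemma 2.1(2), each row of $\Sigma$ then has fewer than $s$ entries of magnitude at least $\tau/4$, and these magnitudes sum to at most $A$. Therefore
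$$\mathbb E\,\#\{j:c_j\le4|\Sigma_{ij}|\}\le4A/\nu^2 .$$
By (7), one coordinate of $\mathrm{Mult}_\nu(w)$ requires at most $\kappa\ell(\nu^{-2}+\ell)$ table entries and coordinates of $w$.

Let $Y_t$ be the largest number of values needed for one coordinate of $\hat z_t$. Iteration (4) has a bounded number of steps, so one coordinate of $\Delta_r$ needs at most $\ell^\kappa Y_r$ values. Then (6) gives
$$Y_t\le1+\sum_{r=t_0}^{t-1}\ell^{\kappa(t-r)}Y_r ,$$
and by induction $Y_t\le\ell^{(\kappa+2)(t-t_0)}$. Since $\lambda_{t_0}\le\min\{b\sqrt m,A\bar b\}$, there are at most $\kappa\log(2\min\{m,\bar b/b\})$ implicit stages. Hence $Y_t\le D$.

Each execution of step 5 thus uses at most $KD$ table entries and $\kappa\ell^3$ scans, each with $|I|\le KD$. Summing over at most $\ell$ stages proves Proposition C.1. ∎

### C.5 Interleaving the runs

The failure probabilities of all runs sum to at most $\delta$. Assume that none fails, and fix $k\le m\le|S^*|$.

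Let $b=2^{-i}$ be the largest power of two not exceeding $\rho\beta_{(m)}/4$, and let $k'\in[k,2k)$ be a power of two. If $m\ge20\kappa_3\ell^2k'$, let $m'$ be the largest power of two not exceeding $m/(\kappa_3\ell^2)$. Otherwise let $m'=k'$. In both cases $m/(20\kappa_3\ell^2)\le m'\le2m$.

Proposition C.1(2) applies to the run $(k',m',b)$. It selects at least $k$ features, at a cost $X$ that satisfies the bound of the theorem. By then, a run with index $i'$ has spent at most $Xi^2/i'^2$. The total cost is at most $\kappa i^2\log^2(4d)X\le\kappa\ell_m^4X$. ∎

## D Proof of Theorem 5.1

We first work with centred Gaussian laws of $(x,y)$ whose coordinates have unit variance, and assume $sb^2\le1/32$. Section D.4 transfers the result to $\mathcal P$. Put
$$\alpha=(20\log d)^{-2},\qquad\zeta=d^{-4}.$$

In Sections D.2 and D.3 we consider a procedure that always spends at most $dB$ and makes at most $k$ selections. We assume that, under each of the laws denoted $P$ or $P^i$ there, it selects an irrelevant feature with probability at most $k/(100s)$.

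As in Simchowitz et al. (2017), the $s$ relevant features are placed at uniformly random distinct positions. Unless a placement is fixed, probabilities include this randomness.

### D.1 Technical Result

**Lemma D.1.** *Let $P=\mathcal N(0,\Gamma)$ and $Q=\mathcal N(0,\Gamma')$, where both covariance matrices have spectra in $[1/2,3/2]$. Stop the procedure at a stopping time such that the executed queries $F_1,F_2,\dots$ always satisfy*
$$\sum_t\|(\Gamma-\Gamma')_{F_t}\|_{\rm Fr}^2\le\alpha.\tag{8}$$
*Then $P(E)\le e\,Q(E)+\zeta$ for every event $E$ determined by the observed data and the internal randomness.*

*Proof.* Let $p=5\log d$, so that $\alpha=1/(16p^2)$. For an executed query $F$, let $\xi_1,\xi_2,\dots$ be the eigenvalues of $(\Gamma'_F)^{-1}\Gamma_F-I$. Then
$$\sum_i\xi_i^2\le4\|(\Gamma-\Gamma')_F\|_{\rm Fr}^2,$$
and in particular $p|\xi_i|\le1/2$. Under $P$, the log-likelihood ratio of this query is $\frac12\sum_i(\xi_ig_i^2-\log(1+\xi_i))$, with independent standard Gaussians $g_i$. The logarithm of the $p$-th moment of the ratio is therefore
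$$-\tfrac12\sum_i\big[\log(1-p\xi_i)+p\log(1+\xi_i)\big]\le p^2\sum_i\xi_i^2 .$$
Let $\mathcal L$ be the likelihood ratio of $P$ to $Q$ for the observed data. It follows that $\mathcal L^p\exp(-4p^2\sum_t\|(\Gamma-\Gamma')_{F_t}\|_{\rm Fr}^2)$ is a supermartingale under $P$. At the stopping time, $\mathbb E_P\mathcal L^p\le e^{1/4}$, so $P(\mathcal L>e)\le e^{1/4-p}\le\zeta$. Finally, $P(E,\mathcal L\le e)\le e\,Q(E)$. ∎

For a relevant feature $j$, let $P^{-j}$ be the law obtained from $P$ by replacing $x_j$ with an independent standard Gaussian. Given the positions of the other relevant features, $P^{-j}$ does not depend on the position of $j$, which is uniform among $d-s+1$ values. If $n_j$ is the number of reads of $j$, averaging over this position gives
$$\mathbb E^{-j}[n_j]\le2B,\qquad P^{-j}(j\text{ is selected})\le\frac{k}{199s}.\tag{9}$$

### D.2 Independent features

**Proposition D.2.** *Let $P$ have $\Sigma=I$ and $s$ coefficients equal to $b$. If $B\le\alpha k/(100sb^2)$, the procedure makes $k$ selections with probability at most $1/5$.*

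*Proof.* Let $\theta=\lfloor\alpha/(2b^2)\rfloor$, and stop just before the $(\theta+1)$-th read of a relevant feature $j$. Then (8) holds for $P$ and $P^{-j}$. By Lemma D.1 and (9), the probability that $j$ is selected or read more than $\theta$ times is at most
$$e\Big(\frac k{199s}+\frac{2B}{\theta+1}\Big)+\zeta\le\frac{0.13\,k}{s}.$$
By Markov's inequality, $k$ relevant features are selected with probability at most $0.13$. An irrelevant one is selected with probability at most $0.01$. ∎

### D.3 A chain of hidden blocks

Set
$$\gamma=\tfrac18\min\{\mu,1-\rho,L-1\},\qquad J=\big\lceil\sqrt{\log_22k}\,\big\rceil,$$
$$r=2^J,\qquad\Lambda=120(J+1),\qquad a=b\gamma^{-J-1}.$$
Let $m$ be a positive integer with $(J+1)m\le s$ and $ma^2\le1/32$. Split the relevant features into blocks $H_0,\dots,H_J$ of size $m$ and a remainder $U$.

**The law $P$.** Apart from the unit variances, the only nonzero covariances are:

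- $-\gamma/m$ between any two features in consecutive blocks;
- $a$ between $y$ and each feature of $H_0$;
- $b$ between $y$ and each feature of $U$.

Let $\Pi$ be the adjacency matrix of the path $0,1,\dots,J$. The regression coefficients equal $b$ on $U$. On $H_l$ they equal
$$\phi_l=a\sum_{n\ge0}\gamma^n(\Pi^n)_{l0}\in[a\gamma^l,2a],$$
and they vanish elsewhere. In particular $\phi_J\ge b/\gamma$.

**The alternatives $P^i$.** For $i\in U$, modify $P$ by giving $x_i$ covariance $b/(m\phi_J)\le\gamma/m$ with each feature of $H_J$. Take the old coefficient vector and replace its $i$-th coordinate by zero. This vector solves the new normal equations: row $i$ reads $m\phi_J\cdot b/(m\phi_J)=b$, and the other rows are unchanged. So $i$ is irrelevant under $P^i$.

All these laws have $\|\Sigma-I\|_\infty\le2\gamma$ and $\|\mathbb E[xy]\|_2\le1/4$. Their joint covariance matrices, and those of the laws $P^{-j}$, therefore have spectra in $[1/2,3/2]$.

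**Proposition D.3.** *If*
$$B\le\frac{\alpha}{16\Lambda}\min\Big\{\frac mr,\frac k{ma^2}\Big\},$$
*then under $P$ the procedure makes $k$ selections with probability at most $1/5$.*

*Proof.* Define
$$k_l=\frac{k}{4r^l},\qquad\theta_l=\Big\lfloor\frac{\Lambda mB}{k_l}\Big\rfloor .$$
Then $\sum_{l=0}^Jk_l\le k/2$. Since $2k\le r^J\le16k^4$, we have $1/(64k^3)\le k_J<1$. Together with $\Lambda m\le120s$ and $d\ge200s$, this gives $\zeta\le k_J/(2\Lambda m)$.

Call $j\in H_l$ *deep* once it has been read more than $\theta_l$ times. Introduce a referee who knows the placement. The referee ends the run by refusing the first query whose execution would violate one of these rules:

- **(R1)** For each $l$, at most $k_l$ features of $H_l$ are deep.
- **(R2)** $\sum_l\sum_{j\in H_l}\min\{n_j,\theta_l\}\le\Lambda mB$.

Let $\bar n_j$ count the queries that contain $j$ in the refereed run, including the refused one.

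*Step 1: until it is deep, a feature looks like noise.* Fix a placement and $j\in H_l$. Stop the refereed run just before the $(\theta_l+1)$-th read of $j$. We count the pairs formed by an executed query containing $j$ and a feature of an adjacent block in that query.

By (R2), the features that are not deep at the stopping time contribute at most $\Lambda mB$ pairs. By (R1), the deep ones contribute at most $\theta_l(k_{l-1}+k_{l+1})\le2r\Lambda mB$. So, for $P$ and $P^{-j}$, the sum in (8) is at most
$$2\theta_0a^2+\frac{2(1+2r)\Lambda mB}{m^2}\le\frac{8\Lambda mBa^2}k+\frac{6r\Lambda B}m\le\alpha .$$

For $n\le\theta_l+1$, the event $\{\bar n_j\ge n\}$ is determined at this stopping time, because a query is chosen before its answer is seen. It implies that the unrefereed procedure reads $j$ at least $n$ times. Lemma D.1 gives
$$P(\bar n_j\ge n)\le e\,P^{-j}(n_j\ge n)+\zeta .$$
Averaging over placements and using (9), we obtain
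$$P(\bar n_j>\theta_l)\le\frac{2eB}{\theta_l+1}+\zeta\le\frac{6k_l}{\Lambda m},\qquad\mathbb E\min\{\bar n_j,\theta_l\}\le2eB+\theta_l\zeta\le6B.\tag{10}$$
In the same way, $j$ is selected in the refereed run while not deep with probability at most $ek/(199s)+\zeta\le0.03\,k/s$.

*Step 2: the referee rarely intervenes.* If a query is refused, the counts $\bar n_j$ violate (R1) or (R2). By (10) and Markov's inequality, each of these two events has probability at most $6(J+1)/\Lambda=0.05$.

*Step 3: features of $U$ are rarely selected.* Since $k_J<1$, no feature of $H_J$ becomes deep in the refereed run. By (R2), this block is read at most $\Lambda mB$ times in total. For $P$ and $P^i$, the sum in (8) is therefore at most $2\Lambda B/m\le\alpha$. Since $i$ is irrelevant under $P^i$, Lemma D.1 shows that under $P$ it is selected in the refereed run with probability at most $ek/(100s)+\zeta\le0.03\,k/s$.

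*Conclusion.* At most $k/2$ features become deep in the refereed run. By Steps 1 and 3, the expected number of other relevant features selected in that run is at most $0.03k$. This number reaches $k/2$ with probability at most $0.06$. Adding $0.1$ for an intervention and $0.01$ for an irrelevant selection proves the claim. ∎

### D.4 Choice of parameters and truncation

Put $X=k/(sb^2)\ge32k$ and $Y=\sqrt k/a$, and let
$$B=\max\Big\{\frac{\alpha X}{100},\ \frac{\alpha Y}{16\Lambda r}\Big\}\ge\frac{\alpha}{\kappa}\Big(\frac k{sb^2}+e^{-\kappa\sqrt{\log2k}}\,\frac{\sqrt k}b\Big).\tag{11}$$
If the first term attains the maximum, Proposition D.2 applies. Otherwise $Y>2(J+1)X$, and we take $m=\lceil Y\rceil\le2Y$. Then:

- $ma^2\le2k/Y\le1/32$;
- $(J+1)m\le2(J+1)Y<s$, because $X\ge Y^2/s$;
- $\min\{m/r,k/(ma^2)\}\ge Y/r$.

So Proposition D.3 applies. In both cases, for some placement, the budget $dB$ yields $k$ selections with probability at most $1/5$.

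Now let $b$ be as in Theorem 5.1, and let $M_0=\kappa_4\sqrt\ell$ with $\kappa_4$ large. Apply the Gaussian constructions with $2M_0b$ in place of $b$. The hypotheses of the theorem ensure $s(2M_0b)^2\le1/32$ and $M_0\le M$.

Condition each law $P$ or $P^i$, with its own coefficients $\beta^*$ and noise $\epsilon$, on
$$\Omega=\{\|x\|_\infty<M_0,\ |\langle x,\beta^*\rangle|<M_0,\ |\epsilon|<M_0\},$$
and divide $y$ by $2M_0$. After conditioning, $x$ and $\epsilon$ remain independent and symmetric. So Assumptions 1 and 4 hold, and the nonzero coefficients lie in $[b,2b\gamma^{-J-1}]$.

We have $\mathbb P(\Omega^c)\le2(d+2)e^{-M_0^2/2}$, which is below any prescribed power of $b/d$ for large $\kappa_4$. By the Cauchy–Schwarz inequality, conditioning changes each entry of $\Sigma$ by $O(\mathbb P(\Omega^c)^{1/2})\le\gamma/d$. Hence $\|\Sigma-I\|_\infty\le3\gamma$. This gives Assumption 3, and also Assumption 2 because $3\gamma/(1-3\gamma)\le\mu$. The conditioned laws thus belong to $\mathcal P$.

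Finally, take a $\delta$-safe procedure. Stop it at its $k$-th selection, or before its cost exceeds $dB$. It makes at most $dB\le d/b^2$ nonempty queries. Its runs on a conditioned law and on the corresponding rescaled Gaussian law are therefore within total variation distance $1/d$.

Under the Gaussian laws, it thus selects an irrelevant feature with probability at most $\delta+1/d\le k/(100s)$, as Propositions D.2 and D.3 require. So under one of the conditioned laws $P$,
$$\mathbb P(C_k\le dB)\le\tfrac15+\tfrac1d\le\tfrac14 .$$
Substituting $2M_0b$ for $b$ in (11) gives the stated bound. ∎
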